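# Short proofs of convergence and complexity for an interior-point method for second-order stationary points of nonlinear semidefinite optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arahata, Okuno, and Takeda introduced a primal-dual interior-point method for nonlinear semidefinite optimization. They proved that its outer iterates accumulate at second-order stationary points and that its inner loop obeys an explicit iteration bound. We give short, self-contained proofs of both theorems. The algorithm and the assumptions are unchanged, and our bound is at least as good as theirs. For the complexity theorem, we write an increment of the merit function as an increment of a Lagrangian with a frozen multiplier, plus a log-determinant remainder. This removes all Lipschitz estimates for the derivatives of the merit function. For the convergence theorem, one inner product bounds the multipliers, and one trace identity shows that the barrier curvature tends to the sigma term.

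## 1 Introduction

The subject of this paper is the nonlinear semidefinite optimization problem (NSDP)

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad X(x)\succeq O. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R$ and $X:\mathbb R^n\to\mathbb S^m$ are of class $C^2$, and $\mathbb S^m$ is the space of real symmetric matrices of order $m$. No convexity is assumed.

Arahata, Okuno, and Takeda [2] designed an interior-point method (IPM) that approaches second-order stationary points (SOSPs) of (1) by gradient steps and negative-curvature steps. Their main result consists of two theorems: convergence to SOSPs [2, Section 4.3] and a worst-case iteration complexity for approximate SOSPs [2, Section 5]. We reprove both using only Taylor's theorem, compactness, and the spectral theorem.

### 1.1 Contributions

**1) SOSPs of NSDPs (Theorem 4.2).** The proof in [2] rescales the multipliers, verifies five Fritz John conditions, and then undoes the scaling. We omit that stage and bound the multipliers directly. For the second-order condition we keep the spectral splitting of [2] and the cancellation it produces. We use them to compute one exact limit, (11), which replaces an expansion with three separately estimated terms.

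**2) Worst-case iteration complexity (Theorem 5.3).** This is the larger simplification. The proof in [2] rests on an eigenvalue perturbation theorem and four local Lipschitz estimates: for $X(x)^{-1}$, for both partial gradients of the merit function, and for its Hessian. These estimates fill the appendix of [2]. We need none of them, because descent requires only upper bounds on function values. Such bounds follow from the identity (17) and one inequality for $\log(1+e)$, and no inverse matrix at a trial point ever appears. The six step-size cases of [2] then reduce to the comparison (18) and two short computations.

### 1.2 Related works

*Second-order methods for NSDPs.* The merit function is due to Yamashita, Yabe, and Harada [13]. As reported in [2], Yamashita [12] later gave a trust-region IPM that converges to SOSPs, without an iteration bound. Fukuda, Haeser, and Mito [4] derived the weak second-order condition at local minimizers under Robinson's condition and a constant rank property, extending work of Andreani, Martínez, and Schuverdt [1]. Li, Yamakawa, and Fukuda [8] and Yamakawa [11] developed sequential second-order conditions and penalty methods that attain them. These results concern other sequences. We know of no proof of the two theorems treated here other than that in [2].

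*Barrier methods with iteration complexities.* Inequality (12) is the standard self-concordance bound for $-\log\det$; see Nesterov and Nemirovskii [9] and He and Lu [6, Lemma 1(v)]. Estimating the objective and the barrier separately is familiar when the constraint map is affine, as in [6] and in O'Neill and Wright [10]. Freezing the multiplier carries this separation over to a nonlinear map $X$. For scalar nonlinear inequalities, Hinder and Ye [7] use step sizes based on local Lipschitz constants, and our first-exit argument for feasibility also appears there. Testing multipliers against a Mangasarian–Fromovitz direction is classical; see Gauvin [5]. Everything we use is proved below.

### 1.3 Notation and outline of the paper

We write $\langle P,Q\rangle=\operatorname{tr}(PQ)$ on $\mathbb S^m$. The symbol $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|$ is the Euclidean or spectral norm, and $P^\dagger$ is the Moore–Penrose inverse. Put

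$$
\Delta X(x;u)=\sum_i u_i\,\partial_iX(x),\qquad \mathcal X_{++}=\{x: X(x)\succ O\}.
$$

For $P\succ O$, the local norm of $D\in\mathbb S^m$ is $\|D\|_P=\|P^{-1/2}DP^{-1/2}\|_F$. It satisfies

$$
\|D\|_P^2=\operatorname{tr}(DP^{-1}DP^{-1}),\qquad \|D\|_P\le\frac{\|D\|_F}{\lambda_{\min}(P)}\le\|P^{-1}\|_F\|D\|_F. \tag{2}
$$

Sections 2 and 3 recall the optimality conditions and the method. Sections 4 and 5 prove the two theorems and can be read independently. Section 6 treats the primal variant, and Section 7 concludes.

### 1.4 Assumptions on the objective and constraint

All assumptions in this paper are those of [2]. The first is used only for the step sizes and the complexity bound.

**Assumption 1.** There are $L_0,L_1,L_2>0$ such that, for all $x,x'$ in the convex hull of $\mathcal X_{++}$,

$$
\|\nabla f(x)-\nabla f(x')\|\le L_1\|x-x'\|,\qquad \|\nabla^2 f(x)-\nabla^2 f(x')\|\le L_2\|x-x'\|,
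$$

$$
\sum_i\|\partial_iX(x)\|_F\le L_0,\qquad \sum_{i,j}\|\partial_i\partial_jX(x)\|_F\le L_1,
$$

$$
\sum_{i,j}\|\partial_i\partial_jX(x)-\partial_i\partial_jX(x')\|_F\le L_2\|x-x'\|.
$$

## 2 Optimality conditions for NSDPs

We follow the terminology of [2]; see [3] for background. The Lagrangian of (1) is $L(x,\Lambda)=f(x)-\langle X(x),\Lambda\rangle$.

**Definition 2.1 (KKT conditions and MFCQ).** A point $x$ is a *KKT point* with *multiplier* $\Lambda$ if

$$
\nabla_xL(x,\Lambda)=0,\qquad X(x)\succeq O,\qquad \Lambda\succeq O,\qquad X(x)\Lambda=O. \tag{3}
$$

*Strict complementarity* holds at $x$ if $X(x)+\Lambda\succ O$ for some multiplier. The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds at a feasible $x$ if $X(x)+\Delta X(x;v)\succ O$ for some $v$.

At a KKT point $x$, let the columns of $N$ be an orthonormal basis of $\operatorname{Ker}X(x)$, and define

$$
C(x)=\{u: N^\top\Delta X(x;u)N\succeq O,\ \nabla f(x)^\top u=0\},
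$$

$$
\mathcal L(x)=\{u: N^\top\Delta X(x;u)N=O\}.
$$

Conditions on a matrix of order zero are void, here and below. Let

$$
q(x,\Lambda;u)=u^\top\nabla^2_{xx}L(x,\Lambda)u+2\operatorname{tr}\big(\Delta X(x;u)\,X(x)^\dagger\,\Delta X(x;u)\,\Lambda\big). \tag{4}
$$

The second summand is the *sigma term*.

**Definition 2.2 (SOSP and w-SOSP).** A KKT point $x$ is an *SOSP* if $\sup_\Lambda q(x,\Lambda;u)\ge0$ for every $u\in C(x)$, where $\Lambda$ ranges over the multipliers at $x$. It is a *weak SOSP* (w-SOSP) if the same inequality holds for every $u\in\mathcal L(x)$.

The following fact is standard [3, Section 5.3].

**Proposition 2.3.** *Under strict complementarity at $x$ we have $C(x)=\mathcal L(x)$, so the two notions coincide at $x$.*

*Proof.* Let $\Lambda$ be a strictly complementary multiplier. By (3), $\Lambda=N\Theta N^\top$ with $\Theta=N^\top(X(x)+\Lambda)N\succ O$, and $\nabla f(x)^\top u=\langle\Theta,N^\top\Delta X(x;u)N\rangle$. A positive semidefinite matrix is orthogonal to $\Theta$ exactly when it is zero. ∎

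## 3 The method of Arahata, Okuno, and Takeda

Given $\mu,\nu>0$, put $\tau=(1+\nu)\mu$. Call $(x,Z)$ *interior* if $x\in\mathcal X_{++}$ and $Z\succ O$. On interior pairs, the merit function $\psi=\psi_{\mu,\nu}$ is

$$
\psi(x,Z)=f(x)+\nu\langle X(x),Z\rangle-\tau\log\det X(x)-\mu\nu\log\det Z. \tag{5}
$$

At a given interior pair we abbreviate

$$
X=X(x),\qquad \Lambda=\tau X^{-1}-\nu Z,\qquad a=\|X^{-1}\|_F,
$$

$$
s=1+\mu a+\|Z\|_F,\qquad s_Z=1+\mu\|Z^{-1}\|_F.
$$

Differentiating (5) gives

$$
\nabla_x\psi=\nabla_xL(x,\Lambda),\qquad \nabla_Z\psi=\nu(X-\mu Z^{-1}), \tag{6a}
$$

$$
u^\top\nabla^2_{xx}\psi\,u=u^\top\nabla^2_{xx}L(x,\Lambda)u+\tau\|\Delta X(x;u)\|_X^2, \tag{6b}
$$

where $L$ is differentiated with its second argument held fixed.

**Definition 3.1 ($\varepsilon$-SOSP$(\mu,\nu)$).** Let $\varepsilon=(\varepsilon_g,\varepsilon_\mu,\varepsilon_H)$ have positive entries. An interior pair is an *$\varepsilon$-SOSP$(\mu,\nu)$* if

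$$
\|\nabla_x\psi\|\le\varepsilon_g s, \tag{7a}
$$

$$
\|\nabla_Z\psi\|_F\le\varepsilon_\mu s_Z, \tag{7b}
$$

$$
\lambda_{\min}(\nabla^2_{xx}\psi)\ge-\varepsilon_H s^2. \tag{7c}
$$

### 3.1 Decreasing-NC-PDIPM

The outer loop starts from an interior pair and uses positive parameters $\mu_k,\nu_k,\varepsilon^k$ that all tend to zero. Its $k$th iterate $(x^k,Z_k)$ is an $\varepsilon^k$-SOSP$(\mu_k,\nu_k)$, obtained by running the inner loop from the previous iterate. In [2], $\mu_k$ decreases and the other parameters are functions of $\mu_k$. We will not need this.

### 3.2 Fixed-NC-PDIPM

The inner loop keeps $\mu,\nu,\varepsilon$ fixed. At the current pair $(x,Z)$, put $w=1+\nu\|Z\|_F+\tau a$ and

$$
\begin{gathered}
\rho_Z=\frac{\lambda_{\min}(Z)}2,\qquad \rho_x=\frac{\lambda_{\min}(X)}{2L_0},\qquad l_Z=2\mu\nu\|Z^{-1}\|_F^2,\\
l_x=L_1w+2\tau L_0^2a^2,\qquad l_{xx}=L_2w+\tau\,(4L_0L_1a^2+6L_0^3a^3).
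\end{gathered} \tag{8}
$$

These are the step-size quantities of [2], with terms collected. The gradients are scaled by a symmetric operator $\mathcal H$ on $\mathbb S^m$ with spectrum in $[\kappa_{\min},\kappa_{\max}]$ and a symmetric matrix $H$ with spectrum in $[h_{\min},h_{\max}]$. The four bounds are fixed and positive, while $\mathcal H$ and $H$ may change between iterations.

An iteration performs the first applicable update below. If none applies, the current pair is an $\varepsilon$-SOSP$(\mu,\nu)$ and is returned.

- **Update 1**, if (7b) fails. Replace $Z$ by $Z+\alpha d$, where
$$d=-\frac{\kappa_{\min}}{\kappa_{\max}^2}\mathcal H(\nabla_Z\psi),\qquad \alpha=\min\Big\{\frac1{l_Z},\frac{\rho_Z}{\|d\|_F}\Big\}.$$

- **Update 2**, if (7a) fails. Replace $x$ by $x+\alpha d$, where
$$d=-\frac{h_{\min}}{h_{\max}^2}H\nabla_x\psi,\qquad \alpha=\min\Big\{\frac1{l_x},\frac{\rho_x}{\|d\|}\Big\}.$$

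- **Update 3**, if (7c) fails. Let $-\lambda$ be the least eigenvalue of $\nabla^2_{xx}\psi$, and let $d$ be a corresponding unit eigenvector with $d^\top\nabla_x\psi\le0$. Replace $x$ by $x+\alpha d$, where $\alpha=\min\{2\lambda/l_{xx},\,\rho_x\}$.

## 4 Convergence to SOSPs

Consider an infinite sequence of outer iterates. Let $X_k,\Lambda_k,s_k$ be the values of $X,\Lambda,s$ at iterate $k$, and put $Y_k=\mu_kX_k^{-1}$. Then

$$
Y_k\succ O,\qquad X_kY_k=\mu_kI,\qquad \Lambda_k=Y_k+\nu_k(Y_k-Z_k).
$$

### 4.1 Convergence to KKT points

**Assumption 2.** The sequences $\{x^k\}$ and $\{Z_k-Y_k\}$ are bounded.

**Assumption 3.** Every accumulation point of $\{x^k\}$ satisfies the MFCQ.

**Theorem 4.1 (convergence to KKT points).** *Under Assumptions 2 and 3, the sequences $\{Y_k\}$, $\{Z_k\}$, $\{\Lambda_k\}$, and $\{s_k\}$ are bounded, and $\Lambda_k-Y_k\to O$. Every accumulation point of $\{(x^k,\Lambda_k)\}$ satisfies (3).*

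*Proof.* Since $\nu_k\to0$ and $\|Y_k\|_F\le\operatorname{tr}Y_k$, Assumption 2 gives $\Lambda_k-Y_k\to O$ and $s_k=\mathrm O(1+\operatorname{tr}Y_k)$. As $\{x^k\}$ is bounded, (6a) and (7a) then yield

$$
\nabla_xL(x^k,Y_k)=\mathrm o(1+\operatorname{tr}Y_k). \tag{9}
$$

Suppose that $\operatorname{tr}Y_k\to\infty$ along a subsequence, on which we may assume that $x^k$ converges. The MFCQ at the limit provides $v$ and $c>0$ such that $X_k+\Delta X(x^k;v)\succeq cI$ for all large $k$ in the subsequence. Taking the inner product with $Y_k$ and using (9), we get

$$
c\operatorname{tr}Y_k\le m\mu_k+\nabla f(x^k)^\top v+\mathrm o(1+\operatorname{tr}Y_k),
$$

which is impossible. Thus $\{Y_k\}$ is bounded, and so are the other three sequences. Passing to the limit in (9) and in $X_k\succ O$, $Y_k\succ O$, $X_kY_k=\mu_kI$ gives (3). ∎

### 4.2 Convergence to SOSPs

Let $x^*$ be an accumulation point of $\{x^k\}$, and let $r=\operatorname{rank}X(x^*)$. Write

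$$
X_k=U_k\operatorname{diag}(\lambda_{k1},\dots,\lambda_{km})U_k^\top,\qquad \lambda_{k1}\ge\dots\ge\lambda_{km}>0,
$$

with $U_k$ orthogonal. Take a subsequence $\mathcal K$ along which $x^k\to x^*$ and $U_k$ converges. Let $N_k$ consist of the last $m-r$ columns of $U_k$. Along $\mathcal K$, these columns tend to an orthonormal basis of $\operatorname{Ker}X(x^*)$. Define

$$
\mathcal L_k=\{u: N_k^\top\Delta X(x^k;u)N_k=O\}.
$$

**Assumption 4.** For each accumulation point $x^*$, the chosen subsequence satisfies $\dim\mathcal L_k=\dim\mathcal L(x^*)$ for all large $k\in\mathcal K$.

In [2] this is written as $\operatorname{rank}G_k=\operatorname{rank}G_*$, for matrices whose kernels are $\mathcal L_k$ and $\mathcal L(x^*)$. The two forms are equivalent by the rank–nullity theorem. The condition is automatic when $r=m$.

**Theorem 4.2 (convergence to w-SOSPs).** *Under Assumptions 2–4, every accumulation point $x^*$ of $\{x^k\}$ is a w-SOSP of (1). It is an SOSP if strict complementarity holds at $x^*$. More precisely, $\{\Lambda_k\}_{k\in\mathcal K}$ has accumulation points, and each such point $\Lambda_*$ is a multiplier at $x^*$ with*

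$$
q(x^*,\Lambda_*;u)\ge0\qquad\text{for all }u\in\mathcal L(x^*). \tag{10}
$$

*Proof.* By Theorem 4.1 and Proposition 2.3, only (10) remains to be shown. Pass to a subsequence of $\mathcal K$ along which $\Lambda_k\to\Lambda_*$ and orthonormal bases of the spaces $\mathcal L_k$ converge. The limit vectors are orthonormal and lie in $\mathcal L(x^*)$, so they span it by Assumption 4. Hence any given $u\in\mathcal L(x^*)$ is a limit of vectors $u^k\in\mathcal L_k$. Put

$$
B_k=\Delta X(x^k;u^k),\qquad R_k=U_k\operatorname{diag}(\lambda_{k1}^{-1},\dots,\lambda_{kr}^{-1},0,\dots,0)U_k^\top.
$$

Then $B_k\to B:=\Delta X(x^*;u)$, $R_k\to X(x^*)^\dagger$, and $Y_k\to\Lambda_*$.

The matrix $X_k^{-1}-R_k$ has the form $N_kT_kN_k^\top$, and $N_k^\top B_kN_k=O$. Therefore $\operatorname{tr}\big[(B_k(X_k^{-1}-R_k))^2\big]=0$. Expanding this square, multiplying by $\mu_k$, and using (2), we obtain

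$$
\begin{aligned}
\mu_k\|B_k\|_{X_k}^2&=2\operatorname{tr}(B_kR_kB_kY_k)-\mu_k\operatorname{tr}(B_kR_kB_kR_k)\\
&\longrightarrow\ 2\operatorname{tr}\big(BX(x^*)^\dagger B\Lambda_*\big).
\end{aligned} \tag{11}
$$

This limit is the sigma term in (4). By (6b) and (7c),

$$
(u^k)^\top\nabla^2_{xx}L(x^k,\Lambda_k)u^k+(1+\nu_k)\mu_k\|B_k\|_{X_k}^2\ \ge\ -\varepsilon_H^k\,s_k^2\,\|u^k\|^2.
$$

The left side tends to $q(x^*,\Lambda_*;u)$. The right side tends to zero because $\{s_k\}$ is bounded. ∎

## 5 Worst-case iteration complexity

Fix $\mu,\nu,\varepsilon$. For $P\succ O$ and $D\in\mathbb S^m$ with $\|D\|_F\le\lambda_{\min}(P)/2$, we have $P+D\succ O$ and may define

$$
\beta_P(D)=\langle P^{-1},D\rangle-\log\det(P+D)+\log\det P.
$$

Then $\beta_P(D)=\sum_i(e_i-\log(1+e_i))$, where the $e_i$ are the eigenvalues of $P^{-1/2}DP^{-1/2}$. By (2), $|e_i|\le\|D\|_P\le1/2$. For $|e|\le1/2$, the power series of the logarithm gives

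$$
e-\log(1+e)\le\tfrac12e^2+\tfrac13\sum_{j\ge3}|e|^j\le\tfrac12e^2+|e|^3.
$$

Summing over the eigenvalues, we find

$$
\beta_P(D)\le\tfrac12\|D\|_P^2+\|D\|_P^3\le\|D\|_P^2. \tag{12}
$$

This is the only estimate of the barrier that we need.

**Lemma 5.1 (upper models).** *Let Assumption 1 hold and let $(x,Z)$ be interior. All derivatives below are taken at $(x,Z)$.*

*(i) If $D\in\mathbb S^m$ and $\|D\|_F\le\rho_Z$, then $Z+D\succ O$ and*

$$
\psi(x,Z+D)-\psi(x,Z)\le\langle\nabla_Z\psi,D\rangle+\tfrac12l_Z\|D\|_F^2. \tag{13}
$$

*(ii) If $\|d\|\le\rho_x$, then $x+d\in\mathcal X_{++}$ and*

$$
\psi(x+d,Z)-\psi(x,Z)\le d^\top\nabla_x\psi+\tfrac12l_x\|d\|^2, \tag{14}
$$

$$
\psi(x+d,Z)-\psi(x,Z)\le d^\top\nabla_x\psi+\tfrac12d^\top\nabla^2_{xx}\psi\,d+\tfrac16l_{xx}\|d\|^3. \tag{15}
$$

*Proof.* (i) By (5) and (6a), the left side of (13) equals $\langle\nabla_Z\psi,D\rangle+\mu\nu\,\beta_Z(D)$. Apply (12) and (2).

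(ii) Put $t=\|d\|$ and $M(\theta)=X(x+\theta d)$ for $0\le\theta\le1$. Since $|d_i|\le t$, Assumption 1 shows that, whenever $M(\theta)\succ O$,

$$
\|M'(\theta)\|_F\le L_0t,\qquad \|M''(\theta)\|_F\le L_1t^2,\qquad \|M''(\theta)-M''(0)\|_F\le L_2\theta t^3. \tag{16}
$$

Suppose there were a first $\theta\le1$ at which $M(\theta)$ is not positive definite. Integrating the first bound up to that point would give $\|M(\theta)-X\|_F\le L_0t\le\lambda_{\min}(X)/2$, a contradiction. So the whole segment lies in $\mathcal X_{++}$.

Let $D=M(1)-X$ and $B=M'(0)=\Delta X(x;d)$. By (16), $\|D\|_F$ and $\|B\|_F$ are at most $L_0t$, and $\|D-B\|_F\le L_1t^2/2$. Thus (12) applies to $\beta_X(D)$, and (2) gives

$$
\|D\|_X\le aL_0t,\qquad \|D\|_X^2-\|B\|_X^2\le\|D-B\|_X\big(\|D\|_X+\|B\|_X\big)\le a^2L_0L_1t^3.
$$

Now freeze $\Lambda=\tau X^{-1}-\nu Z$ at its current value and put $\varphi(\theta)=L(x+\theta d,\Lambda)$. Substituting $\nu Z=\tau X^{-1}-\Lambda$ in the linear term of (5) yields the identity

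$$
\boxed{\ \psi(x+d,Z)-\psi(x,Z)=\varphi(1)-\varphi(0)+\tau\,\beta_X(D).\ } \tag{17}
$$

The function $\varphi$ contains no barrier. As $1+\|\Lambda\|_F\le w$, Assumption 1 and (16) give

$$
|\varphi''(\theta)|\le L_1wt^2,\qquad |\varphi''(\theta)-\varphi''(0)|\le L_2w\theta t^3.
$$

By Taylor's theorem and the two bounds in (12), the right side of (17) is at most

$$
\varphi'(0)+\tfrac12L_1wt^2+\tau a^2L_0^2t^2,
$$

and also at most

$$
\varphi'(0)+\tfrac12\big(\varphi''(0)+\tau\|B\|_X^2\big)+\tfrac16\big(L_2w+3\tau L_0L_1a^2+6\tau L_0^3a^3\big)t^3.
$$

By (6a) and (6b), $\varphi'(0)=d^\top\nabla_x\psi$ and $\varphi''(0)+\tau\|B\|_X^2=d^\top\nabla^2_{xx}\psi\,d$. Comparison with (8) proves (14) and (15). ∎

Put $\kappa=\kappa_{\min}/\kappa_{\max}$, $h=h_{\min}/h_{\max}$, and

$$
c_2=(1+\nu)\max\Big\{L_1,\frac{2L_0^2}{\mu}\Big\},\qquad c_3=(1+\nu)\max\Big\{L_2,\frac{4L_0L_1}{\mu},\frac{6L_0^3}{\mu^2}\Big\}.
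$$

**Lemma 5.2 (descent).** *Under Assumption 1, Update $i$ keeps the pair interior and lowers $\psi$ by at least $\sigma_i$, where*

$$
\sigma_1=\min\Big\{\frac{\mu\kappa\varepsilon_\mu}{4},\frac{\mu\kappa^2\varepsilon_\mu^2}{4\nu}\Big\},\quad
\sigma_2=\min\Big\{\frac{\mu h\varepsilon_g}{4L_0},\frac{h^2\varepsilon_g^2}{2c_2}\Big\},\quad
\sigma_3=\min\Big\{\frac{\mu^2\varepsilon_H}{24L_0^2},\frac{2\varepsilon_H^3}{3c_3^2}\Big\}.
$$

*Proof.* Steps in $Z$ have length at most $\rho_Z$ and steps in $x$ have length at most $\rho_x$, so Lemma 5.1 applies.

Write $y=\mu a$ and $z=\|Z\|_F$, so that $s=1+y+z$. By (8), $l_x$ is a linear combination of $1,z,y,y^2$ with coefficients at most $c_2$. Likewise, $l_{xx}$ is a linear combination of $1,z,y,y^2,y^3$ with coefficients at most $c_3$. Together with $\lambda_{\min}(P)\ge1/\|P^{-1}\|_F$, this gives

$$
l_x\le c_2s^2,\quad l_{xx}\le c_3s^3,\quad \rho_x\ge\frac{\mu}{2L_0s},\qquad l_Z\le\frac{2\nu}{\mu}s_Z^2,\quad \rho_Z\ge\frac{\mu}{2s_Z}. \tag{18}
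$$

*Updates 1 and 2.* Let $g,l,\rho$ be the gradient and the two quantities from (8) used by the update. Put $\gamma=\kappa\|g\|$ for Update 1, where norms are Frobenius norms, and $\gamma=h\|g\|$ for Update 2. The spectral bounds on the scaling give $\langle g,d\rangle\le-\gamma^2$ and $\|d\|\le\gamma$. Since $\alpha l\le1$, inequality (13) or (14) shows that the decrease is at least

$$
\alpha\gamma^2-\tfrac12l\alpha^2\gamma^2\ \ge\ \tfrac12\alpha\gamma^2\ \ge\ \tfrac12\min\{\rho\gamma,\ \gamma^2/l\}.
$$

Here $\gamma>\kappa\varepsilon_\mu s_Z$ in Update 1 and $\gamma>h\varepsilon_gs$ in Update 2. On inserting (18), the powers of $s_Z$ and $s$ cancel, leaving $\sigma_1$ and $\sigma_2$.

*Update 3.* Since $d^\top\nabla_x\psi\le0$ and $\alpha l_{xx}\le2\lambda$, inequality (15) shows that the decrease is at least

$$
\tfrac12\lambda\alpha^2-\tfrac16l_{xx}\alpha^3\ \ge\ \tfrac16\lambda\alpha^2=\min\Big\{\frac{\lambda\rho_x^2}{6},\ \frac{2\lambda^3}{3l_{xx}^2}\Big\}.
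$$

Here $\lambda>\varepsilon_Hs^2$. On inserting (18), the powers of $s$ cancel, leaving $\sigma_3$. ∎

**Assumption 5.** The function $\psi_{\mu,\nu}$ has a finite lower bound $\psi^*_{\mu,\nu}$ on the set of interior pairs.

**Theorem 5.3 (iteration complexity for approximate SOSPs).** *Let Assumptions 1 and 5 hold. Started at an interior pair $(x^1,Z_1)$, Fixed-NC-PDIPM returns an $\varepsilon$-SOSP$(\mu,\nu)$ after at most*

$$
\zeta=\frac{\psi_{\mu,\nu}(x^1,Z_1)-\psi^*_{\mu,\nu}}{\min\{\sigma_1,\sigma_2,\sigma_3\}}
$$

*iterations. In particular, as $\varepsilon\to0$ with the other parameters fixed,*

$$
\zeta=\mathrm O\left(\frac{\psi_{\mu,\nu}(x^1,Z_1)-\psi^*_{\mu,\nu}}{\min\{\varepsilon_g^2,\varepsilon_\mu^2,\varepsilon_H^3\}}\right).
$$

*Proof.* By Lemma 5.2, after $\ell$ iterations the pair is interior and $\psi$ has dropped by at least $\ell\min_i\sigma_i$. Assumption 5 forces $\ell\le\zeta$. When the three tolerances are at most $1$, the numbers $\sigma_1,\sigma_2,\sigma_3$ are at least fixed positive multiples of $\varepsilon_\mu^2,\varepsilon_g^2,\varepsilon_H^3$, respectively. This gives the second claim. ∎

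**Remark 5.4 (comparison of constants).** The bound in [2] has the same form and the same $\sigma_1$. Its $\sigma_2$ is obtained from ours by replacing $2c_2=(1+\nu)\max\{2L_1,4L_0^2/\mu\}$ with

$$
\max\Big\{8L_1,\ 4\nu L_1,\ 4(1+\nu)L_1,\ \frac{16(1+\nu)L_0^2}{\mu}\Big\}.
$$

Its $\sigma_3$ is obtained by replacing $\frac32c_3^2=(1+\nu)^2\max\{\frac32L_2^2,\ 24L_0^2L_1^2/\mu^2,\ 54L_0^6/\mu^4\}$ with

$$
\max\Big\{\frac{75L_2^2}2,\ \frac{5\nu^2L_2^2}2,\ \frac{5(1+\nu)^2L_2^2}2,\ \frac{40(1+\nu)^2L_0^2L_1^2}{\mu^2},\ \frac{1350(1+\nu)^2L_0^6}{\mu^4}\Big\}.
$$

Both replacements enlarge a denominator. Hence Theorem 5.3 implies the explicit bound of [2] for all values of the parameters.

## 6 Extension to primal IPM

The primal variant in [2] takes $\nu=0$, omits Update 1, and resets $Z=\mu X(x)^{-1}$ after each step. The reset does not affect $\psi_{\mu,0}$, which is independent of $Z$. The proof of Lemma 5.1(ii) and the estimates for Updates 2 and 3 remain valid for $\nu=0$. Thus Theorem 5.3 holds with $\sigma_1$ and $\varepsilon_\mu$ deleted.

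Section 4 also applies as written with $\nu_k=0$. Since $Z_k=Y_k$, Assumption 2 reduces to boundedness of $\{x^k\}$.

## 7 Discussion and conclusion

Both theorems of [2] follow from separating the Lagrangian from the curvature of the barrier. For a finite step, this separation is the identity (17), and the barrier part is controlled by a scalar inequality. For the Hessian it is (6b), and by (11) the barrier part tends to the sigma term along directions in $\mathcal L_k$. As in [2], the iteration bound concerns one run of the inner loop, and its order in the tolerances is unchanged.

## References

1. Andreani, R., Martínez, J.M., Schuverdt, M.L.: On second-order optimality conditions for nonlinear programming. Optimization 56, 529–542 (2007)
2. Arahata, S., Okuno, T., Takeda, A.: Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems. arXiv:2103.14320
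3. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
4. Fukuda, E.H., Haeser, G., Mito, L.M.: On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming. arXiv:2208.03076
5. Gauvin, J.: A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. Math. Program. 12, 136–138 (1977)
6. He, C., Lu, Z.: A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees. arXiv:2207.05697
7. Hinder, O., Ye, Y.: Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404
8. Li, H., Yamakawa, Y., Fukuda, E.H.: Second-order sequential optimality conditions for nonlinear semidefinite optimization problems. arXiv:2507.21495
9. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
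10. O'Neill, M., Wright, S.J.: A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. arXiv:1904.03563
11. Yamakawa, Y.: A twice continuously differentiable penalty function for nonlinear semidefinite programming problems and its application. arXiv:2509.19919
12. Yamashita, H.: Convergence to a second-order critical point by a primal-dual interior point trust-region method for nonlinear semidefinite programming. Optim. Methods Softw. (2022)
13. Yamashita, H., Yabe, H., Harada, K.: A primal-dual interior point method for nonlinear semidefinite programming. Math. Program. 135, 89–121 (2012)
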